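\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}

\title{Gumbel limit-laws at the critical-link scale yield\\ Poisson-process Max-Min and Min-Max}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
``Where there is smoke there is fire'' goes the saying. Does a Gumbel law likewise betray a Poisson process? For geometrically many disjoint chains of $l$ links, Eliazar, Metzler and Reuveni derived a Gumbel limit-law for the failure time of the last chain, the Max-Min, from a Poisson-process limit-law for all the chains. We prove a converse for any number of chains, of any lengths, that share their links in any way. The links are independent and identically distributed. Our one structural assumption is that, with probability tending to one, at most $(1+o(1))l$ links are critical when the system fails. Under this assumption every limiting distribution at the scale $1/l$ is at least as spread out as the Gumbel law of the disjoint chains. If equality holds for a single pair of quantiles then, near its failure, the system reduces asymptotically to a Poisson number of disjoint serial arrays of $(1+o(1))l$ links. A condition on the right tail of the limit-law already forces a Poisson process with a random intensity. Examples show that the constant in the assumption and the exponent in the tail condition are optimal. As an application we characterize the asymptotic extremizers of the Scheder--Tan sensitivity bound for monotone formulas.
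\end{abstract}

\section{Introduction}

In \emph{Extreme Value Theory} the Gumbel law and the Poisson process usually come together. The largest point of a Poisson process with intensity $e^{-y}$ is a standard Gumbel random variable $\mathcal G$:
\begin{equation}
\Pr(\mathcal G\le x)=\exp(-e^{-x}).
\end{equation}
A common way to obtain a Gumbel limit-law is therefore to locate a Poisson process underneath it.

Eliazar, Metzler and Reuveni \cite{EMR,EMR2} did so for the \emph{Max-Min} of a $c\times l$ matrix with independent and identically distributed (IID) entries. The rows are chains, the entries are the failure times of links, and the Max-Min $\wedge_{\max}$ is the time at which the last chain breaks. Let $\bar F$ and $f$ be the survival function and the density of an entry, and let $c\,\bar F(t_*)^l\to1$ for a reference time $t_*$. The scaled minima of the rows then converge to a `bedrock' Poisson process, and so, in law,
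\begin{equation}\label{emr}
l\,(\wedge_{\max}-t_*)\longrightarrow\bar\eta\,\mathcal G,\qquad \bar\eta=\bar F(t_*)/f(t_*).
\end{equation}
Earlier limit-laws for such matrices are due to Chernoff and Teicher \cite{CT}, Kolowrocki \cite{Kol}, and Reis and Castro \cite{RC}.

Once chains may share links, the failure time of \emph{every} coherent system is a Max-Min \cite{BP}. This raises two questions. Can a more elaborate architecture improve on the fluctuations in Eq.~(\ref{emr})? And to which architectures does the Poisson bedrock extend?

Without a restriction on the system the limit-law carries little information. Ahlberg and Steif \cite{AS} showed that every probability law on the line is the scaling limit of the threshold of some monotone systems. They also obtained the Gumbel law for disjoint chains, which in the theory of Boolean functions are called `tribes'. For chains of at most $l$ links, Boppana \cite{Bop} and Amano \cite{Ama} bounded the average sensitivity, which is the slope of the threshold. Scheder and Tan \cite{ST} found the asymptotically sharp bound for monotone systems, and tribes attain it. Theirs is the result closest to ours. We know of no earlier description of the other systems that attain their bound.

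Known routes to a Poisson structure start from more information than a single limit-law. The clumping heuristic \cite{Ald} and the Chen--Stein method \cite{AGG} start from given local events with weak dependence. The compound-Poisson limits of Hsing, H\"usler and Leadbetter \cite{HHL} assume mixing. Subag and Zeitouni \cite{SZ} recognize decorated Poisson processes from their Laplace functionals, at all test functions. The structure theorems of Friedgut and Bourgain \cite{Fri} do start from the width of a threshold, but they address coarse thresholds, whereas the threshold in Eq.~(\ref{emr}) is sharp.

Here we measure a system by the number of links that are \emph{critical} when it fails. In the matrix this number is $l$. For arbitrary systems in which it is at most $(1+o(1))l$, with probability tending to one, we prove three things. Firstly, no limiting distribution at the scale $1/l$ is narrower than that of Eq.~(\ref{emr}), between any two quantiles. Secondly, equality for one pair of quantiles forces the whole Gumbel law, and forces a Poisson bedrock of disjoint serial arrays. Thirdly, the right tail of the limit-law bounds the overlaps of these arrays, and the bound is sharp. The assumption on critical links is also necessary for a Poisson bedrock, so we obtain an exact characterization of the systems that have one.

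Section \ref{bed} gives the setting and the structure result. Section \ref{maxmin} gives the characterization and the lower bound, and section \ref{minmax} transfers them to the Min-Max. Section \ref{app} treats system design and the Scheder--Tan bound. Section \ref{disc} shows that the assumptions are sharp, and section \ref{conc} concludes. The proofs are collected in the Appendix.

\section{Bedrock}\label{bed}

Let $V$ be a finite set of \emph{links}, whose failure times $T_v$ are IID with a continuous distribution function $F=1-\bar F$. Fix a reference time $t_*$ at which $p:=\bar F(t_*)$ lies in $(0,1)$ and $F$ has a derivative $f(t_*)\in(0,\infty)$. A \emph{system} is a non-empty family of non-empty subsets $C$ of $V$, called \emph{chains}. Its failure time is
\begin{equation}
\wedge_{\max}=\max_C\ \min_{v\in C}T_v .
\end{equation}

A set of links \emph{works} if it contains a chain. A link $v$ is \emph{critical} in a working set $A$ if $A\setminus\{v\}$ does not work. Such a link belongs to, and is critical in, every working subset of $A$. Let $\kappa$ be the number of critical links in the set of live links just before the system fails. Equivalently, $\kappa$ is the number of links common to all the strongest chains.

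We consider a sequence of systems indexed by a parameter $l\to\infty$, and suppress the index. The parameter sets the scale, and need not be the length of any chain. It is convenient to read time on the following \emph{clock}:
\begin{equation}
X_v=l\ln\frac{p}{\bar F(T_v)},\qquad X=l\ln\frac{p}{\bar F(\wedge_{\max})},\qquad A_x=\{v:X_v>x\}.
\end{equation}
Thus $\Pr(X_v>x)=pe^{-x/l}$ for $x\ge l\ln p$, and live links fail independently at rate $1/l$. The time $t_*+\bar\eta y/l$ has clock value $y+o(1)$, uniformly for bounded $y$. Hence $X$ and $l(\wedge_{\max}-t_*)/\bar\eta$ have the same limits in law.

A non-decreasing function $Q$ is the \emph{limit-law} of the systems if $Q_l(x):=\Pr(X\le x)\to Q(x)$ at its continuity points. It is \emph{proper} if it is the distribution function of a real random variable. Our structural assumption is
\begin{equation}
\Pr\big(\kappa>(1+\varepsilon)l\big)\longrightarrow0\quad\text{for every }\varepsilon>0. \tag{C}
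\end{equation}

Condition (C) clearly holds if no chain has more than $l$ links, however many chains there are. It also holds for chains of arbitrary lengths if their number $c$ is at most $p^{-(1+o(1))l}$, as in the geometric coupling of \cite{EMR}, and the limit-law is proper. Indeed, the probability that $A_x$ contains a chain of more than $(1+\varepsilon)l$ links is then at most $c\,(pe^{-x/l})^{(1+\varepsilon)l}\to0$, and $Q(x)\to0$ as $x\to-\infty$.

We now say what it means for a system to reduce to a few serial arrays. A \emph{skeleton at level $x$} is a choice, for each $l$, of subsets $K_1,\dots,K_J$ of $A_x$, called \emph{cores}. The number $J\ge0$ and the cores are functions of $A_x$. With $Y_i=\min_{v\in K_i}X_v$, we require that $J$ be tight, that $\max_i\big||K_i|/l-1\big|\to0$ in probability, and that
\begin{equation}\label{skel}
\Pr\big(\max\{x,X\}=\max\{x,Y_1,\dots,Y_J\}\big)\longrightarrow1 .
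\end{equation}
So a system that is working at level $x$ fails at the very instant at which its last core breaks. The skeleton has \emph{overlap at most $a$} if, for every $\varepsilon>0$, the probability that two of its cores share more than $(a+\varepsilon)l$ links tends to zero.

Let $W\ge0$ be a random variable. The systems have a \emph{bedrock of weight $W$} if at every level $x$ they have a skeleton with disjoint cores, whose ensemble $\{Y_1,\dots,Y_J\}$ converges in law to a Poisson process on $(x,\infty)$ with the random intensity $We^{-y}$. In that case the limit-law is
\begin{equation}\label{cox}
Q(x)=\E\big[\exp(-We^{-x})\big].
\end{equation}
If $W$ is a positive constant we speak of a \emph{Poisson bedrock}. The matrix of \cite{EMR} has a bedrock of weight $1$, whose cores are the live rows.

\begin{proposition}\label{P1}
Assume (C), and let $1<s\le2$. Suppose that the systems have a limit-law $Q$, not necessarily proper, and that for some finite $m$ and every $r<s$
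\begin{equation}\label{tail}
1-Q(x)=me^{-x}+O(e^{-rx})\qquad(x\to\infty).
\end{equation}
Then at every level there is a skeleton with overlap at most $2-s$. If $s=2$ then the systems have a bedrock, and the law of its weight $W$ is determined by Eq.~(\ref{cox}).
\end{proposition}

The proof is in the Appendix. The two parts of Eq.~(\ref{tail}) have separate roles. The leading term limits the number of cores, and prevents a core from surviving the loss of a typical link. The error term limits the overlaps, since two cores with $al$ common links both survive a further clock time $t$ with probability about $e^{-(2-a)t}$.

\section{Max-Min}\label{maxmin}

The Gumbel law satisfies Eq.~(\ref{tail}) with $s=2$. This gives the converse of the passage from Poisson to Gumbel in \cite{EMR}.

\begin{proposition}\label{P2}
A sequence of systems has a Poisson bedrock of weight $1$ if and only if it satisfies (C) and $l(\wedge_{\max}-t_*)$ converges in law to $\bar\eta\,\mathcal G$.
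\end{proposition}

The next result shows that the Gumbel law is extremal under (C), and that a small part of it suffices to force the bedrock.

\begin{proposition}\label{P3}
Assume (C), and suppose that the systems have a proper limit-law $Q$. Then $\Lambda(u)=-\ln Q(-\ln u)$ is finite and concave on $(0,\infty)$. Consequently the variance of $Q$ is at least $\pi^2/6$, and
\begin{equation}\label{gap}
Q^{-1}(\beta)-Q^{-1}(\alpha)\ \ge\ \ln\frac{\ln\alpha}{\ln\beta}\qquad(0<\alpha<\beta<1).
\end{equation}
If the variance equals $\pi^2/6$, or if Eq.~(\ref{gap}) is an equality for one pair $\alpha<\beta$, then $Q(x)=\exp(-\lambda e^{-x})$ for some $\lambda>0$ and all $x$, and the systems have a Poisson bedrock of weight $\lambda$.
\end{proposition}

Both propositions are proved in the Appendix. The right side of Eq.~(\ref{gap}) is the corresponding quantile gap of $\mathcal G$, and $\pi^2/6$ is the variance of $\mathcal G$.

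The cores need not be chains. Take $c$ disjoint rows, each a serial array of $n$ parallel pairs of links, with $c\,[p(2-p)]^n\to1$. Every chain has $n$ links, one from each pair of a row. Near $t_*$, a fraction $\theta+o(1)$ of the pairs of a live row have a single live link, where $\theta=2(1-p)/(2-p)<1$. Hence (C) holds with $l=\theta n$. Eq.~(\ref{emr}), applied to the failure times of the pairs, gives the standard Gumbel limit-law at this scale. The cores consist of the links that have lost their partners. In this example a bound in terms of chain length is off by the factor $\theta$, while Eq.~(\ref{gap}) is exact.

\section{Min-Max}\label{minmax}

Let each set $C$ now consist of the storage devices that hold a given data item, and let devices hold several items. The first item is lost at the time
\begin{equation}
\vee_{\min}=\min_C\ \max_{v\in C}T_v .
\end{equation}
The variable $-\vee_{\min}$ is the Max-Min of the variables $-T_v$. Propositions \ref{P1}--\ref{P3} therefore hold with
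\begin{equation}
X_v=l\ln\frac{F(t_*)}{F(T_v)},\qquad X=l\ln\frac{F(t_*)}{F(\vee_{\min})},
\end{equation}
and with $l(t_*-\vee_{\min})$ and $\eta=F(t_*)/f(t_*)$ in place of $l(\wedge_{\max}-t_*)$ and $\bar\eta$. The number $\kappa$ counts the devices common to all the items that are lost first. The cores are sets of devices that have already failed.

In particular, under (C), a limit $-\eta\,\mathcal G$ for $l(\vee_{\min}-t_*)$ implies that the first loss is governed by a Poisson ensemble of disjoint groups of $(1+o(1))l$ devices.

\section{Application}\label{app}

The design tool of \cite{EMR} produces fluctuations of magnitude $\bar\eta/l$ from about $p^{-l}$ disjoint chains of $l$ links. Variance is lower semicontinuous under convergence in law. So, by proposition \ref{P3}, any competing design that satisfies (C) and has a proper limit-law obeys
\begin{equation}
\liminf_{l\to\infty}\ l^2\,\mathrm{Var}(\wedge_{\max})\ \ge\ \frac{\pi^2}{6}\,\bar\eta^2 .
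\end{equation}
This covers designs whose chains are no longer than those of the matrix, and designs whose chains are no more numerous. A design that attains the bound has a Poisson bedrock, and hence behaves near its failure like the live rows of a matrix.

The second application concerns Boolean functions. Declare each link live with probability $p$. The indicator that the live links work is a monotone formula in disjunctive normal form, whose terms are the chains. Its \emph{average sensitivity} $I$ is the expected number of links whose change of state would change the indicator.

\begin{proposition}\label{P4}
Suppose that every chain has at most $l$ links, and that the probability that no chain is live tends to $q\in(0,1)$. Then
\begin{equation}\label{st}
\limsup_{l\to\infty}\frac{p\,I}{l}\le q\ln\frac1q .
\end{equation}
Moreover, $pI/l\to q\ln(1/q)$ if and only if the systems have a Poisson bedrock of weight $\ln(1/q)$.
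\end{proposition}

For $p=1/2$, Eq.~(\ref{st}) is the bound of Scheder and Tan \cite{ST}, written for the dual normal form. The new part is the case of equality. Two numbers, $q$ and $I$, measured at a single value of $p$, then determine the entire limit-law and the structure underneath it.

\section{Discussion}\label{disc}

Our results involve the exponent $s$ of Eq.~(\ref{tail}), the weight $W$, and the constant $1$ in condition (C). The following examples show that the statements cannot be improved in any of the three.

\begin{proposition}\label{P5}
Let $l\to\infty$ through the integers.

(a) For every $s\in(1,2)$ there are systems of $c$ chains of $l$ links, with $cp^l\to1$, whose limit-law is proper and satisfies $1-Q(x)=e^{-x}-(\frac12+o(1))e^{-sx}$ as $x\to\infty$, and which have no skeleton at level $0$ with overlap smaller than $2-s$.

(b) For every positive random variable $W$ there are systems with chains of $l$ links that have a bedrock of weight $W$.

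(c) For every $\varepsilon>0$ there are systems with $\kappa/l\to1+\varepsilon$ in probability, and with the standard Gumbel limit-law, that have no bedrock.
\end{proposition}

The conclusions are asymptotic, and the proofs give no rate of convergence. They are also local. The cores depend on the links that are live near $t_*$, as in the example of parallel pairs, and we do not claim that the system is close to one fixed matrix.

Three ingredients of the proofs have earlier relatives. The proof of proposition \ref{P3} applies Jensen's inequality to a greedy random process. This is a continuous-time form of the argument of Paturi, Pudl\'ak and Zane \cite{PPZ}, which also underlies \cite{ST}. The `supports' of the Appendix resemble Bourgain's boosters \cite{Fri} and the kernels of Rossman's quasi-sunflowers \cite{Ros}. The last step of proposition \ref{P1} is the classical characterization of mixed Poisson laws by thinning \cite{Mec}.

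\section{Conclusion}

This paper asked how far the Max-Min limit-laws of random matrices extend to general coherent systems. Among systems that have at most $(1+o(1))l$ critical links at failure, the matrix has the narrowest possible limiting distribution at the scale $1/l$. A system in this class can match it, even between two quantiles, only by having the same Poisson bedrock up to a shift. With any larger constant in place of $1$, a Gumbel law no longer implies a bedrock.

\section{Appendix}

\subsection{A general result: working sets have short supports}

All times below are clock times. For $A\subseteq V$, let $A(t)$, $t\ge0$, be the decreasing random set obtained by deleting the links of $A$ independently at rate $1/l$. Put $R_A(t)=\Pr(A(t)\text{ works})$. Given $A_x=A$, the process $A_{x+t}$ has the law of $A(t)$.

For $0<\delta<1$, call $K\subseteq A$ a \emph{$\delta$-support} of $A$ if
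\begin{equation}
|K|\le(1+\delta)l\qquad\text{and}\qquad\Pr\big(A(1/\delta)\cup K\text{ works}\big)\ge1-\delta .
\end{equation}
This property is preserved when $A$ or $\delta$ is enlarged. Given $K\subseteq A(t)$, the set $A(t)$ has the law of $A(t)\cup K$. Hence, for a $\delta$-support $K$ and $t\le1/\delta$,
\begin{equation}\label{supp}
\Pr\big(A(t)\text{ works}\mid K\subseteq A(t)\big)\ge1-\delta,\qquad R_A(t)\ge(1-\delta)e^{-(1+\delta)t}.
\end{equation}

To find supports we use the \emph{protected process} $A^*_r$, $r\ge x$, defined on the event $\{X>x\}$. It starts from $A_x$. At time $X_v$ the link $v$ is deleted, unless it is critical, in which case it is \emph{spared}. The set $A_r^*$ always works, and its set $D_r$ of critical links increases with $r$. Spared links stay critical. So $A^*_r$ is the Markov chain that deletes each non-critical link at rate $1/l$. Given $\varepsilon>0$, let $\zeta$ be the first time $r\ge x$ at which $|D_r|>(1+\varepsilon)l$. On $\{X\le x\}$ put $\zeta=\infty$.

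\begin{lemma}\label{L1}
For every $\tau>0$, $\ \Pr(\zeta\le x+\tau)\le e^{(1+\varepsilon)\tau}\Pr\big(\kappa>(1+\varepsilon)l\big)$.
\end{lemma}

\begin{proof}
The processes $A_r$ and $A^*_r$ have the same transition rates between working sets. Their total jump rates differ by the number of critical links divided by $l$. So, on paths that stay in working sets, the density of the protected law with respect to the original law is $\exp(\int|D_r|\,dr/l)$. On paths stopped at $\zeta\le x+\tau$ this density is at most $e^{(1+\varepsilon)\tau}$. If the original process follows such a path then $\kappa>(1+\varepsilon)l$, because critical links stay critical.
\end{proof}

\begin{lemma}\label{L2}
Assume (C). For all $x$ and $\delta$, the probability that $A_x$ works and has no $\delta$-support tends to zero.
\end{lemma}

\begin{proof}
Run the protected process from $x$, and define $\zeta$ with $\varepsilon=\delta$. Fix $n$ and put $r_j=x+j/\delta$. For $0\le j<n$, let $E_j$ be the event that $X>x$ and that a link outside $D_{r_j}$ is spared during $(r_j,r_{j+1}]$. Put $d_j=\min\{|D_{r_j}|/l,\,1+\delta\}$. Before $\zeta$ such sparings have intensity at most $(|D_r|-|D_{r_j}|)/l\le d_{j+1}-d_j$. These increments telescope, so
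\[
\sum_{j<n}\Pr(E_j,\ \zeta>r_n)\le\frac{1+\delta}{\delta}\le\frac2\delta .
\]
Choose $j$ with $\Pr(E_j)\le2/(n\delta)+\Pr(\zeta\le r_n)$.

Let $\mathcal F$ be the history up to $r_j$, and consider the set $D_{r_j}\cup\{v\in A^*_{r_j}:X_v>r_{j+1}\}$. Given $\mathcal F$, it has the law of $A^*_{r_j}(1/\delta)\cup D_{r_j}$. Outside $E_j$ it equals $A^*_{r_{j+1}}$, which works. Therefore, if $X>x$, $\zeta>r_j$ and $\Pr(E_j\mid\mathcal F)\le\delta$, then $D_{r_j}$ is a $\delta$-support of $A^*_{r_j}$, and hence of $A_x$. By Markov's inequality the probability in the lemma is at most $\Pr(\zeta\le r_n)+\Pr(E_j)/\delta$. By lemma \ref{L1} its upper limit is at most $2/(n\delta^2)$. Let $n\to\infty$.
\end{proof}

Under (C), lemma \ref{L2} and Eq.~(\ref{supp}) show that any limit-law satisfies
\begin{equation}\label{lip}
1-Q(x+t)\ge e^{-t}\,[1-Q(x)]\qquad(t\ge0)
\end{equation}
at continuity points. Thus $Q$ is Lipschitz, and $Q_l(x)\to Q(x)$ for every $x$.

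\subsection{Proof of proposition \ref{P1}}

Let $K_1,\dots,K_k\subseteq A$, with $k\ge0$. Let $\sigma$ be the first time at which $A(t)$ does not work, and $\sigma'$ the first time at which it contains none of the $K_i$. Call the list an \emph{$\varepsilon$-representation} of $A$ if
\[
\big||K_i|/l-1\big|\le\varepsilon,\qquad|K_i\cap K_j|\le(2-s+\varepsilon)l\quad(i\ne j),\qquad\Pr(|\sigma-\sigma'|>\varepsilon)\le\varepsilon .
\]
We first treat deterministic starting sets.

\begin{lemma}\label{L3}
For each $l$ in a sequence tending to infinity let $A$ be a set of links. Suppose that:

(i) $R_A(t)\to R(t)$ for every rational $t\ge0$;

(ii) $e^tR(t)$ is non-decreasing and has a finite limit $\mu$, and $\liminf_{t\to\infty}e^{rt}[\mu e^{-t}-R(t)]<\infty$ for every $r<s$;

(iii) $\Pr(A(t)\text{ works and has no $\delta$-support})\to0$ for every rational $t\ge0$ and every $\delta$.

\noindent Then, for every $\varepsilon>0$, the set $A$ has an $\varepsilon$-representation for all large $l$.
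\end{lemma}

\begin{proof}
The hypotheses pass to subsequences, so it suffices to obtain the conclusion along some subsequence. The times $t$ and $\tau$ below are rational.

\emph{Step 1: there are finitely many cores.} Call a sequence of sets $K$, defined along a subsequence, a core if for every $\delta$ it is a $\delta$-support of $A$ for all large $l$. By Eq.~(\ref{supp}), a core satisfies
\begin{equation}\label{one}
\Pr\big(K\subseteq A(t),\ A(t)\text{ does not work}\big)\to0 .
\end{equation}
Hence $\limsup e^{-t|K|/l}\le R(t)\le\mu e^{-t}$ for all $t$. Letting $t\to\infty$ gives $\liminf|K|/l\ge1$, and so $|K|/l\to1$.

Call cores $K_1,\dots,K_k$ along a common subsequence \emph{distinct} if $|K_i\cup K_j|/l\to a_{ij}>1$ for $i\ne j$. For such cores Eq.~(\ref{one}) and Bonferroni's inequality give $R(t)\ge ke^{-t}-\sum_{i<j}e^{-a_{ij}t}$. So $k\le\mu$. Choose a subsequence and distinct cores for which $k\ge0$ is maximal, and work along this subsequence. Then:
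\begin{quote}
$(*)$ For every $\gamma>0$ there is a $\delta$ such that, for all large $l$, every $\delta$-support $K$ of $A$ satisfies $|K\setminus K_i|\le\gamma l$ for some $i$.
\end{quote}
Otherwise there are $\gamma>0$, indices $l_n\uparrow\infty$, and $(1/n)$-supports $K$ with $|K\cup K_i|>|K_i|+\gamma l_n$ for all $i$. These supports form a core. Along a further subsequence we would have $k+1$ distinct cores.

\emph{Step 2: a working set contains a core.} Fix $\tau>0$ and put
\[
B_i=\Big\{v\in K_i:\ \Pr\big((A(\tau)\cup K_i)\setminus\{v\}\text{ works}\big)\ge\tfrac12\Big\}.
\]
For $v\in K_i$, consider the event that $v$ is the only link of $K_i$ deleted by time $\tau$. These events are disjoint, and each has probability $(1+o(1))\tau e^{-\tau}/l$. Given the event, $A(\tau)$ has the law of $(A(\tau)\cup K_i)\setminus\{v\}$. As $R(\tau)\le\mu e^{-\tau}$, we get
\begin{equation}\label{few}
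\limsup|B_i|/l\le2\mu/\tau .
\end{equation}

Take $\delta\le\min\{1/4,1/\tau\}$ for which $(*)$ holds with $\gamma=1/(4\tau)$, and let $l$ be large. We claim that if a set $A'\subseteq A$ has a $\delta$-support $K$ and contains none of the $K_i$, then $A\setminus A'$ meets some $B_i$.

Indeed, $K$ is also a $\delta$-support of $A$, so $|K\setminus K_i|\le\gamma l$ for some $i$. Pick $v\in K_i\setminus A'$, and couple the deletions by $A'(\tau)=A'\cap A(\tau)$. With probability at least $1-\delta-\gamma\tau\ge1/2$, the set $A'(\tau)\cup K$ works and no link of $K\setminus K_i$ is deleted. In that case, as $v\notin A'\supseteq K$,
\[
A'(\tau)\cup K\subseteq(A(\tau)\cup K_i)\setminus\{v\}.
\]
So $v\in B_i$, which proves the claim.

Apply the claim to each value $A'$ of $A(t)$. By (iii) and Eq.~(\ref{few}), the probability that $A(t)$ works and contains none of the $K_i$ is at most
\[
o(1)+\frac tl\sum_i|B_i|\le o(1)+\frac{2k\mu t}{\tau}.
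\]
Since $\tau$ is arbitrary, this probability tends to zero. Together with Eq.~(\ref{one}), it follows that for every rational $t$ the events $\{\sigma>t\}$ and $\{\sigma'>t\}$ differ with probability $o(1)$. As $\sigma'$ is tight, $\sigma-\sigma'\to0$ in probability.

\emph{Step 3: the overlaps.} Let $Z$ be the number of indices $i$ with $K_i\subseteq A(t)$. By step 2, $ke^{-t}-R(t)=\lim\E[(Z-1)^+]$. Since $\mathbf 1_{\{Z\ge2\}}\le(Z-1)^+\le\binom Z2$,
\[
\max_{i<j}e^{-a_{ij}t}\ \le\ ke^{-t}-R(t)\ \le\ \sum_{i<j}e^{-a_{ij}t},
\]
where both bounds are zero if $k\le1$. Multiplying by $e^t$ and letting $t\to\infty$ gives $\mu=k$. The lower bound and (ii) then give $a_{ij}\ge s$. Hence $|K_i\cap K_j|/l\to2-a_{ij}\le2-s$.
\end{proof}

\emph{Random starting sets.} Fix $x$. To $A=A_x$ attach the numbers $R_A(t)$ and the probabilities in (iii), for rational $t\ge0$ and $\delta=1/2,1/3,\dots$. They form a random point of a countable product of unit intervals, which is compact and metrizable. Every subsequence thus has a further subsequence along which this point converges in law. By Skorokhod's representation theorem we may take the convergence to be almost sure. We realize $A_x$ on the same space by sampling it from its conditional law given the point.

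Then (i) holds almost surely, with a random limit $R$ that satisfies $\E[R(t)]=1-Q(x+t)$. The probabilities in (iii) have means that tend to zero, by lemma \ref{L2} at level $x+t$. So (iii) holds almost surely. By (iii) and Eq.~(\ref{supp}), $R(t+t')\ge e^{-t'}R(t)$. Hence $e^tR(t)$ increases to a limit $\mu$, and monotone convergence gives $\E[\mu]=me^{-x}<\infty$. The non-negative variable $\mu e^{-t}-R(t)$ has mean $O(e^{-rt})$, by Eq.~(\ref{tail}). Fatou's lemma, applied for each rational $r<s$, gives (ii) almost surely.

By lemma \ref{L3}, for every $\varepsilon>0$ the probability that $A_x$ has an $\varepsilon$-representation tends to one along the further subsequence. It therefore tends to one along the whole sequence. This remains true for some $\varepsilon_l\to0$. Let $K_1,\dots,K_J$ be an $\varepsilon_l$-representation of $A_x$ when there is one, and put $J=0$ otherwise. Write
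\[
\hat X=\max\{x,X\},\qquad X'=\max\{x,Y_1,\dots,Y_J\}.
\]
Then $\hat X-X'\to0$ in probability.

\emph{Tightness.} Bonferroni's inequality for the first $k$ cores gives, for large $t$,
\[
1-Q(x+t)\ge\big(ke^{-t}-k^2e^{-st}\big)\limsup\Pr(J\ge k).
\]
Multiplying by $e^t$ and letting $t\to\infty$ yields $\limsup\Pr(J\ge k)\le me^{-x}/k$.

\emph{Exact coincidence.} Both $\hat X$ and $X'$ are stopping times. While the system works, its failure intensity is its number of critical links divided by $l$, and this number is at most $\kappa$. So, for $h>0$,
\[
\Pr(X'<\hat X\le X'+h)\le2h+\Pr(\kappa>2l).
\]
The intensity of $X'$ is at most $\max_i|K_i|/l\le2$, so $\Pr(\hat X<X'\le\hat X+h)\le2h$. Letting $l\to\infty$ and then $h\to0$ proves Eq.~(\ref{skel}). We have constructed a skeleton with overlap at most $2-s$.

\emph{The case $s=2$.} Remove from each core the links that it shares with other cores. Each core loses at most $J\varepsilon_ll$ links. The first link of a core to fail is uniformly distributed, and $J$ is tight. So the $Y_i$ are unchanged with probability tending to one. Now the cores are disjoint. Given $A_x$, the variables $Y_i-x$ are independent and exponential, with rates that tend to $1$. Any limit in law $J_x$ of $J$ along a subsequence therefore satisfies
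\begin{equation}\label{thin}
Q(x+t)=\E\big[(1-e^{-t})^{J_x}\big]\qquad(t>0).
\end{equation}
This determines the law of $J_x$, so $J\to J_x$ in law along the whole sequence.

Put $\psi(u)=Q(-\ln u)$. Eq.~(\ref{thin}) says that $\psi(u)=\E[(1-ue^x)^{J_x}]$ for $0<u<e^{-x}$. As $x$ is arbitrary, $(-1)^n\psi^{(n)}\ge0$ on $(0,\infty)$ for all $n\ge0$, and $\psi(0+)=1$. By Bernstein's theorem \cite[Sec.~XIII.4]{Fel}, a function with these properties has the form $\psi(u)=\E[e^{-uW}]$, for a random variable $W\ge0$ whose law is unique. Hence $\E[z^{J_x}]=\E[\exp(-We^{-x}(1-z))]$, so $J_x$ is Poisson with the random mean $We^{-x}$. That number of independent points with density $e^{-(y-x)}$ on $(x,\infty)$ is a Poisson process with the random intensity $We^{-y}$. This proves proposition \ref{P1}.

\subsection{Proof of proposition \ref{P2}}

If (C) holds and $Q(x)=\exp(-e^{-x})$, then proposition \ref{P1} with $s=2$ gives a bedrock. Its weight satisfies $\E[e^{-uW}]=e^{-u}$, so $W=1$.

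Conversely, suppose that there is a bedrock of weight $1$. Eq.~(\ref{cox}) gives the Gumbel limit-law. Fix $x$ and $\varepsilon>0$, and let $E=\{X>x,\ \kappa>(1+\varepsilon)l\}$. Call the link that fails at time $X$ \emph{fatal}. On $\{X>x\}$, outside an event of probability $o(1)$, exactly one core is live just before $X$, it has at most $(1+\varepsilon/2)l$ links, and it contains the fatal link. But given $X$ and the history before $X$, the fatal link is uniformly distributed over the $\kappa$ critical links. Therefore
\[
\Pr(E)\le\frac{1+\varepsilon/2}{1+\varepsilon}\Pr(E)+o(1),
\]
and $\Pr(E)\to0$. Letting $x\to-\infty$ gives (C).

\subsection{Proof of proposition \ref{P3}}

We prove the concavity for every limit-law $Q\not\equiv0$, proper or not.

\emph{A backward identity.} Let $w(r)=pe^{-r/l}/l$ be the density of $X_v$. When the clock runs backwards, each failed link revives at rate $\rho(r)=w(r)/\Pr(X_v\le r)$. Note that $\rho(r)/\rho(x)\to1$, uniformly for bounded $r$ and $x$. For a set $A$ that does not work, let $N(A)$ be the number of links $v$ for which $A\cup\{v\}$ works.

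Fix $x<y$, and let $l$ be large. On $\{X\le y\}$, run backwards from $A_y$ to time $x$, and suppress every revival that would produce a working set. As in lemma \ref{L1}, the law of this process has density $\mathbf 1_{\{X\le x\}}\exp(\int_x^y\rho(r)N(A_r)\,dr)$ with respect to the unsuppressed law. Its total mass is $Q_l(y)$, so
\[
Q_l(y)=\E\Big[\exp\Big(\int_x^y\rho(r)N(A_r)\,dr\Big);\ X\le x\Big].
\]
Jensen's inequality, given $X\le x$, yields
\begin{equation}\label{jen}
Q_l(x)\ln\frac{Q_l(y)}{Q_l(x)}\ \ge\ \int_x^y\rho(r)\,\E[N(A_r);\ X\le x]\,dr .
\end{equation}
If $X\le x<r$ and $A_r\cup\{v\}$ works, then $X_v\le x$. Since $X_v$ is independent of the other links,
\begin{equation}\label{piv}
\rho(x)\,\E[N(A_r);\ X\le x]=w(x)\sum_v\Pr\big(A_x\setminus\{v\}\text{ does not work},\ A_r\cup\{v\}\text{ works}\big).
\end{equation}
Let $X^+$ be the time at which the system would fail if its fatal link were made immortal. The right side of Eq.~(\ref{piv}) is the density of $X$ at $x$ on the event $\{X^+>r\}$.

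\emph{Passage to the limit.} Let $x_0<x_1<y$. In the protected process started at $x_0$, the first two sparings occur at the times $X$ and $X^+$. Before $\zeta$, sparings have intensity at most $1+\varepsilon$. So, for $x_1\le r\le y$,
\[
\Pr(x_0<X\le x_1,\ X^+>r)\ge e^{-(1+\varepsilon)(r-x_0)}\Pr(x_0<X\le x_1)-\Pr(\zeta\le y).
\]
The last term tends to zero by lemma \ref{L1}. Integrate Eq.~(\ref{jen}) over $x\in(x_0,x_1]$, keep only $r\ge x_1$, and let $l\to\infty$ and then $\varepsilon\to0$. Bounded convergence gives
\[
\int_{x_0}^{x_1}Q(x)\ln\frac{Q(y)}{Q(x)}\,dx\ \ge\ [Q(x_1)-Q(x_0)]\int_{x_1}^ye^{-(r-x_0)}\,dr,
\]
where the integrand on the left is zero if $Q(x)=0$. Recall from Eq.~(\ref{lip}) that $Q$ is Lipschitz. At every point $x<y$ at which $Q$ is positive and differentiable we obtain
\[
Q(x)\ln\frac{Q(y)}{Q(x)}\ge Q'(x)\,\big(1-e^{-(y-x)}\big).
\]
With $u=e^{-x}$ and $u_0=e^{-y}$ this reads $\Lambda(u)-\Lambda(u_0)\ge\Lambda'(u)(u-u_0)$. On the interval where it is finite, $\Lambda$ is locally Lipschitz. So the slope $[\Lambda(u)-\Lambda(u_0)]/(u-u_0)$ is non-increasing in $u>u_0$, and $\Lambda$ is concave on that interval. A concave function cannot tend to $+\infty$ at a finite endpoint. As $Q$ is continuous, the interval is all of $(0,\infty)$.

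\emph{The bounds.} Let $Q$ be proper, so that $\Lambda(0+)=0$ and $\Lambda(\infty)=\infty$. By concavity $\Lambda$ is strictly increasing and $\Lambda(u)/u$ is non-increasing. Hence $g(x)=-\ln\Lambda(e^{-x})$ satisfies
\begin{equation}\label{contr}
0<g(y)-g(x)\le y-x\qquad(x<y).
\end{equation}
Taking $x=Q^{-1}(\alpha)$ and $y=Q^{-1}(\beta)$ gives Eq.~(\ref{gap}). If $\xi$ and $\xi'$ are independent with law $Q$, then $g(\xi)$ is standard Gumbel. So $\pi^2/6=\frac12\E[(g(\xi)-g(\xi'))^2]\le\frac12\E[(\xi-\xi')^2]$, which is the variance bound.

\emph{Equality.} In either case of equality, $g(y)-g(x)=y-x$ for some $x<y$. Then $\Lambda(u)/u$ takes the same value $\lambda$ at $e^{-x}$ and at $e^{-y}$. Concavity and $\Lambda(0+)=0$ force $\Lambda(u)=\lambda u$ on $(0,e^{-x}]$. So Eq.~(\ref{tail}) holds with $s=2$, and proposition \ref{P1} gives a bedrock with $\E[e^{-uW}]=e^{-\lambda u}$ on an interval. Laplace transforms are analytic on $(0,\infty)$, so $W=\lambda$. This proves proposition \ref{P3}.

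\subsection{Proof of proposition \ref{P4}}

Condition (C) holds, and $Q_l(0)\to q$. Put $\lambda=\ln(1/q)$. The density $Q_l'(x)$ is the right side of Eq.~(\ref{piv}) at $r=x$. In particular $Q_l'(0)=pI/l$.

If $A_x\cup\{v\}$ works then it contains a chain of at most $l$ links. So $A_r\cup\{v\}$ works with conditional probability at least $e^{-(r-x)}$. Eqs.~(\ref{jen}) and (\ref{piv}) at $x=0$ therefore give, for fixed $y>0$,
\begin{equation}\label{point}
Q_l(0)\ln\frac{Q_l(y)}{Q_l(0)}\ \ge\ (1-o(1))\,(1-e^{-y})\,\frac{pI}{l}.
\end{equation}
Using $Q_l(y)\le1$ and letting $y\to\infty$ proves Eq.~(\ref{st}).

Suppose that $pI/l\to q\lambda$. By Helly's theorem every subsequence has a further subsequence with a limit-law $Q$. Its function $\Lambda$ is concave and non-negative, and $\Lambda(1)=\lambda$. So $\Lambda(u)\ge\lambda u$ on $(0,1]$. Eq.~(\ref{point}) gives $\lambda-\Lambda(u)\ge\lambda(1-u)$ there. Hence $\Lambda(u)=\lambda u$ on $(0,1]$. As in the previous proof, proposition \ref{P1} gives $Q(x)=\exp(-\lambda e^{-x})$ for all $x$. This is therefore the limit-law of the whole sequence, and proposition \ref{P1} gives a bedrock of weight $\lambda$.

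Conversely, suppose that there is such a bedrock, so that $Q(x)=\exp(-\lambda e^{-x})$. The quantity $lQ_l'(x)$ is the expected number of critical links of $A_x$, counted as zero if $A_x$ does not work. A working set keeps working for a further time $t$ with probability at least $e^{-t}$, and then it keeps its critical links. So $Q_l'(0)\ge e^{-t}Q_l'(-t)$ for $t>0$. Averaging gives $Q_l'(0)\ge e^{-t}[Q_l(0)-Q_l(-t)]/t$. Letting $l\to\infty$ and then $t\to0$ yields $\liminf pI/l\ge Q'(0)=q\lambda$.

\subsection{Proof of proposition \ref{P5}}

(a) Put $a=2-s$ and $n=\lfloor al\rfloor$. Take $\lceil p^{-n}\rceil$ trunks of $n$ links. Give each trunk $\lceil p^{-(l-n)}\rceil$ branches of $l-n$ links, all these sets being disjoint. A chain is a trunk together with one of its branches, so $cp^l\to1$. In the limit, the number of live trunks at level $x$ is Poisson with mean $e^{-ax}$. Their numbers of live branches are independent and Poisson with mean $e^{-(1-a)x}$. Hence
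\[
Q(x)=\exp\Big(-e^{-ax}\big[1-\exp(-e^{-(1-a)x})\big]\Big),
\]
which is proper and has the stated tail.

With probability bounded away from zero, $A_0$ contains exactly two chains and they have the same trunk. On this event $R_{A_0}(t)\to2e^{-t}-e^{-st}$. Suppose that a skeleton at level $0$ has overlap at most $2-s'$, with $s'>s$. By tightness there is a $k$ such that, along a subsequence, this event and $\{J=k\}$ occur together with probability bounded away from zero. Eq.~(\ref{skel}) and Bonferroni's inequalities then give
\[
|2e^{-t}-e^{-st}-ke^{-t}|\le k^2e^{-s't}\qquad(t>0).
\]
This is false for large $t$, whatever the value of $k$.

(b) Take $n$ \emph{selector} links, and let $S$ be the number of them that are live at level $0$. The largest atom of the binomial variable $S$ tends to zero as $n\to\infty$. So we can choose quantiles $0<w_0\le\dots\le w_n$ of $W$ such that $w_S\to W$ in law. Put $w_{-1}=0$. For $j=0,\dots,n$, take $\lfloor(w_j-w_{j-1})p^{-(l-j)}\rfloor$ \emph{blocks of type $j$}, each made of $l-j$ new links. A chain is a block of type $j$ together with any $j$ selectors.

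At level $x$, take as cores the live blocks whose type is at most the number of live selectors. For fixed $n$, their number converges to a Poisson variable with the random mean $w_Se^{-x}$. Let $n\to\infty$ slowly enough, with $n=o(l)$. Their number then converges to a Poisson variable with the random mean $We^{-x}$, for all rational $x$ and hence, by monotonicity, for all $x$. The cores are disjoint and have $l-o(l)$ links. With probability tending to one no selector fails in a given bounded interval of the clock, so Eq.~(\ref{skel}) holds. This is a bedrock of weight $W$. With probability tending to one the strongest chains all contain the last core, so $\kappa/l\to1$ in probability.

(c) Let $W$ have the positive stable law with $\E[e^{-uW}]=\exp(-u^{1/(1+\varepsilon)})$ \cite[Sec.~XIII.6]{Fel}. Use the systems of (b) with $l'=\lceil(1+\varepsilon)l\rceil$ in place of $l$. At the scale $l'$ their limit-law is $\exp(-e^{-x/(1+\varepsilon)})$. At the scale $l$ it is therefore $\exp(-e^{-x})$, while $\kappa/l\to1+\varepsilon$. By Eq.~(\ref{cox}) a bedrock at the scale $l$ would have weight $1$. Proposition \ref{P2} would then imply (C), which fails.

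\begin{thebibliography}{99}
\bibitem{EMR} I. Eliazar, R. Metzler and S. Reuveni, Poisson-process limit-laws yield Gumbel Max-Min and Min-Max, arXiv:1808.08991.
\bibitem{EMR2} I. Eliazar, R. Metzler and S. Reuveni, Gumbel Central Limit Theorem for Max-Min and Min-Max, arXiv:1808.08423.
\bibitem{CT} H. Chernoff and H. Teicher, Limit distributions of the minimax of independent identically distributed random variables, Trans. Amer. Math. Soc. 116 (1965) 474--491.
\bibitem{Kol} K. Kolowrocki, Limit reliability functions of some series-parallel and parallel-series systems, Appl. Math. Comput. 62 (1994) 129--151.
\bibitem{RC} P. Reis and L. C. Castro, Limit model for the reliability of a regular and homogeneous series-parallel system, Revstat 7 (2009) 227--243.
\bibitem{BP} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing}, Holt, Rinehart and Winston, 1975.
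\bibitem{AS} D. Ahlberg and J. E. Steif, with an appendix by G. Pete, Scaling limits for the threshold window: When does a monotone Boolean function flip its outcome?, arXiv:1405.7144.
\bibitem{Bop} R. B. Boppana, The average sensitivity of bounded-depth circuits, Inform. Process. Lett. 63 (1997) 257--261.
\bibitem{Ama} K. Amano, Tight bounds on the average sensitivity of $k$-CNF, Theory of Computing 7 (2011) 45--48.
\bibitem{ST} D. Scheder and L.-Y. Tan, On the average sensitivity and density of $k$-CNF formulas, Proc. APPROX-RANDOM 2013.
\bibitem{Ald} D. Aldous, \emph{Probability Approximations via the Poisson Clumping Heuristic}, Springer, 1989.
\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, Ann. Probab. 17 (1989) 9--25.
\bibitem{HHL} T. Hsing, J. H\"usler and M. R. Leadbetter, On the exceedance point process for a stationary sequence, Probab. Theory Related Fields 78 (1988) 97--112.
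\bibitem{SZ} E. Subag and O. Zeitouni, Freezing and decorated Poisson point processes, arXiv:1404.7346.
\bibitem{Fri} E. Friedgut, with an appendix by J. Bourgain, Sharp thresholds of graph properties, and the $k$-SAT problem, J. Amer. Math. Soc. 12 (1999) 1017--1054.
\bibitem{PPZ} R. Paturi, P. Pudl\'ak and F. Zane, Satisfiability coding lemma, Proc. FOCS 1997.
\bibitem{Ros} B. Rossman, The monotone complexity of $k$-clique on random graphs, SIAM J. Comput. 43 (2014) 256--279.
\bibitem{Mec} J. Mecke, Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse, Z. Wahrsch. Verw. Gebiete 11 (1968) 74--81.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\end{thebibliography}

\end{document}
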